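# Ranked bandits in metric spaces: conditioning on clicks determines the cost of the optimal ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn diverse rankings from clicks are usually compared with a $1-1/e$ fraction of the optimum. We determine the cost of competing with the optimum itself, when $k$ documents are chosen from a metric space of dimension $d$. Slivkins, Radlinski and Gollapudi assumed that click probabilities remain Lipschitz conditional on any set of skipped documents. We extend their assumption to a hierarchy whose $m$-th level also permits conditioning on $m-1$ clicks. For all fixed $1\le m\le k$, the minimax regret at level $m$ is $T^{(kd+m)/(kd+2m)+o(1)}$. At level $1$, the original model, no algorithm improves on the exponent of a uniform grid over rankings, even against the greedy ranking. At level $k$, the best ranking can be learned with the same exponent as the best single document. This level contains arbitrary mixtures of Bayesian tree networks. The upper bound allows the user population to change adversarially.

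## 1 Introduction

A search engine shows $k$ documents and succeeds if the user finds one of them relevant. Because relevance is correlated across documents, the best list need not consist of the $k$ most popular documents. The *ranked bandit* problem (Radlinski et al., 2008) is to learn a good list from clicks.

For large collections, Slivkins, Radlinski and Gollapudi (2013), henceforth SRG, placed the documents in a metric space of dimension $d$. They introduced *conditional Lipschitz continuity*: nearby documents have similar click probabilities, whichever documents the user has skipped. They obtained regret $\tilde O(T^{(d+1)/(d+2)})$ against $(1-1/e)\,\mathrm{OPT}$. They also gave an algorithm that converges to the value of the greedy ranking, but its regret bound has $kd$ in place of $d$. They conjectured that one can have the greedy benchmark without this loss, and asked what the full power of their assumption is.

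**Our contributions.** We show that the answer depends on how many *clicks* one may condition on. Say that continuity has *order $m$* if it survives conditioning on any set of irrelevant documents and fewer than $m$ relevant ones. The Lipschitz constant may grow as the reciprocal of the distance to the nearest relevant document, since such growth is unavoidable. Order $1$ is the SRG model. We find the minimax regret exponent for every order.

| Assumption | Benchmark | Regret, up to $T^{o(1)}$ | Source |
|---|---|---|---|
| order $1$ | $(1-1/e)\,\mathrm{OPT}$ | $T^{(d+1)/(d+2)}$ | SRG, upper bound |
| order $1$ | greedy or OPT | $T^{(kd+1)/(kd+2)}$ | this paper, tight |
| order $m$ | greedy or OPT | $T^{(kd+m)/(kd+2m)}$ | this paper, tight |
| order $k$ | greedy or OPT | $T^{(d+1)/(d+2)}$ | this paper, tight |

Thus the effective dimension is $kd/m$. The second row refutes the SRG conjecture, read as a worst-case statement about their model. The last row gives more than they asked for under a stronger assumption: it removes the factor $1-1/e$ at no cost in the exponent. We show that their generative model on exponential tree metrics satisfies this assumption.

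The upper bounds need only the reward as feedback. They allow arbitrary constraints on the list and an arbitrary sequence of user populations. For a fixed population of order $k$, we also replace $d$ by the dimension of the set of documents that occur in near-optimal rankings.

Our results concern the exponent of $T$ for fixed $k$. The constants in the upper bounds grow very quickly with $k$, and we make no claim about practical performance.

**Map of the paper.** Section 2 reviews related work. Section 3 defines the hierarchy and Section 4 gives examples. Section 5 develops the algorithm, and Section 6 proves the regret bounds. The longest proof, which concerns linear dependencies among sparse vectors, is deferred to Section 7.

## 2 Related work on multi-armed bandits

**Ranked bandits.** Radlinski et al. (2008) and Streeter and Golovin (2008) run one learner per slot and obtain the $1-1/e$ benchmark. Work on click models reaches the exact optimum under assumptions that make it optimal to sort documents by attractiveness (Kveton et al., 2015; Lattimore et al., 2018). These assumptions remove the need for diversity. For general submodular rewards, Singla et al. (2016) observe that the greedy solution is sensitive to noise, and Tajdini et al. (2024) prove lower bounds by planting a good set together with its prefixes. Our lower bound also plants a set, but it must realize the instance by a user distribution that satisfies every conditional Lipschitz constraint.

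**Bandits with structure.** For one slot, the exponent $(d+1)/(d+2)$ and the zooming dimension are due to Kleinberg (2004) and Kleinberg et al. (2008). Applying these results to $X^k$ gives dimension $kd$. Our approximation of the reward is a relative of sparse grids (Smolyak, 1963). Sparse grids require mixed smoothness, which fails here when two displayed documents are close. We therefore locate each document relative to the others in its list.

**Misspecified linear bandits.** With $N$ features and approximation error $\varepsilon$, the general regret bound is about $\sqrt{NT}+\varepsilon\sqrt N\,T$, and the factor $\sqrt N$ in the second term cannot be avoided in general (Du et al., 2020; Lattimore et al., 2020). We have $N\approx\varepsilon^{-kd/m}$, so this bound is vacuous when $kd/m\ge2$. We exploit the sparsity of our feature vectors. Dong and Yang (2023) study a different notion, sparsity of the parameter vector.

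**Tools.** For incidence vectors of graphs, our Theorem 7 follows from the girth bound that underlies graph spanners (Althöfer et al., 1993). The general proof borrows from expander decompositions, the local-to-global method of Garland (1973), the induction over subsystems in $N$-body spectral theory (Hunziker and Sigal, 2000), and reweighting in the spirit of Forster (2002). The algorithm uses exponential weights (Auer et al., 2002) and a sampling argument in the style of Clarkson (1995).

## 3 Problem formalization: conditioning on clicks

**Ranked bandits.** A user is a relevance vector $\pi:X\to\{0,1\}$. In round $t$ the algorithm picks a ranking $\mathbf x=(x_1,\dots,x_k)$ from a known set $\mathcal R\subseteq X^k$, and a user is drawn independently from a distribution $\mathcal P_t$. The reward is $1$ if some $\pi(x_i)=1$, and $0$ otherwise. Write $f_t(\mathbf x)$ for its expectation. The distributions $\mathcal P_t$ are unknown and fixed in advance. Regret is
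$$R(T)=\sup_{\mathbf x\in\mathcal R}\sum_{t\le T}f_t(\mathbf x)-\mathbb E\sum_{t\le T}f_t(\mathbf x_t).$$
In the *stochastic* case all $\mathcal P_t$ coincide. A *greedy ranking* then fills the slots in order, each time maximizing the gain in expected reward.

Our upper bounds hold, with the same proofs, if the reward is any function of $(\pi(x_1),\dots,\pi(x_k))$ with values in $[0,1]$.

**Metric spaces.** The metric $D$ on $X$ is known and has diameter at most $1$. A set is *$r$-separated* if its pairwise distances exceed $r$. The space has *dimension $d>0$*, with constant $\alpha$, if for all $0<r\le R$,
$$\text{every $r$-separated subset of a ball of radius $R$ has at most }\alpha(R/r)^d\text{ points.}\tag{1}$$
This is the Assouad (doubling) notion of dimension. It agrees with the covering dimension used by SRG on cubes and regular exponential trees. We set $D(x,\emptyset)=1$ and read a fraction with zero denominator as $+\infty$.

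**Document similarity.** For disjoint finite sets $S,C\subseteq X$, let $E_{S,C}$ be the event that $\pi=0$ on $S$ and $\pi=1$ on $C$. We only condition on events of positive probability. Put $\mu(x\mid E)=\Pr[\pi(x)=1\mid E]$, and let $A\ge1$.

**Definition 1.** A user distribution is *L-continuous of order $m$*, with constant $A$, if for all $x,y,S$ and all $C$ with $|C|<m$,
$$|\mu(x\mid E_{S,C})-\mu(y\mid E_{S,C})|\le A\,\frac{D(x,y)}{D(x,C)}.$$

For $m=A=1$ this is SRG's conditional L-continuity. The denominator is needed: if $x\in S$, then the conditional mean falls from $1$ to $0$ over a distance $D(x,C)$.

### 3.1 A weaker notion that suffices

**Definition 2.** A user distribution is *L-correlated of order $m$*, with constant $A$, if for all $x,y,S$ and all $C$ with $|C|<m$,
$$\Pr[\pi(x)\ne\pi(y)\mid E_{S,C}]\le A\,\frac{D(x,y)}{D(x,S\cup C)}.$$

In words, observations made at distance $R$ cannot locate a boundary of the user's relevant set much more precisely than $R$. This resembles local nondeterminism of Gaussian processes (Berman, 1973). The next lemma extends an argument of SRG.

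**Lemma 3.** L-continuity of order $m$ with constant $A$ implies L-correlation of order $m$ with constant $2A$.

*Proof.* The bound is trivial if $x$ or $y$ lies in $S\cup C$. Otherwise,
$$\Pr[\pi(x)=1,\pi(y)=0\mid E_{S,C}]\le\mu(x\mid E_{S\cup\{y\},C})\le A\,D(x,y)/D(x,C),$$
because $y$ has conditional mean $0$. Adding $x$ to $S$ bounds the opposite disagreement in the same way. Finally, $D(x,C)\ge D(x,S\cup C)$. ∎

We prove upper bounds under Definition 2 and lower bounds under Definition 1. Hence the two notions have the same minimax exponent.

## 4 Expressiveness of the model

Both definitions are closed under mixtures, since a conditional probability in a mixture is an average of conditional probabilities in its components. So a population may contain any number of user types of the following kinds.

### 4.1 Bayesian tree networks

Let the documents be the leaves of a rooted tree, with $D(x,y)=\lambda^{\mathrm{depth}(\mathrm{LCA}(x,y))}$ for $x\neq y$, where $\lambda\in(0,1)$. The root receives a random bit. Each other node $v$ obtains its bit by applying an independent random map to its parent's bit. Suppose this map differs from the identity with probability at most $a\lambda^{\mathrm{depth}(v)}$. This covers SRG's generative model on these metrics.

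**Lemma 4.** Such a network is L-correlated of every order, with $A=\max(1,2a/(1-\lambda))$.

*Proof.* We may assume $D(x,S\cup C)>D(x,y)$. Then no document of $S\cup C$ lies below $z=\mathrm{LCA}(x,y)$, so the maps strictly below $z$ are independent of $E_{S,C}$. A disagreement requires a non-identity map on one of the two paths from $z$. This has probability at most $2aD(x,y)/(1-\lambda)$. ∎

### 4.2 General metric spaces

**Lemma 5.** Let $X$ be finite, satisfy (1), and have minimum distance $r_0$. For every $1$-Lipschitz $\mu:X\to[0,1]$ there is a user distribution with pointwise mean $\mu$ that is L-correlated of every order, with $A=O_{\alpha,d}(\log(2/r_0))$.

*Proof.* For $0\le\ell\le\lceil\log_2(3/r_0)\rceil$ take a maximal $2^{-\ell}$-separated set $Y_\ell$. Let $g$ be any $1$-Lipschitz function, representing the user's taste. Define
$$F(x)=\xi+g(x)+\sum_\ell\sum_{v\in Y_\ell}\xi_{\ell,v}\,\bigl(2^{1-\ell}-D(x,v)\bigr)_+ ,$$
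where $\xi$ and the $\xi_{\ell,v}$ are independent and uniform on $[0,1]$. Set $\pi(x)=1$ if the fractional part of $F(x)$ is less than $\mu(x)$. The term $\xi$ makes the mean equal to $\mu$. By (1), $F$ is always $\kappa$-Lipschitz with $\kappa=O(\log(2/r_0))$.

A disagreement between $x$ and $y$ forces $F(x)$ to lie within $(\kappa+1)D(x,y)$ of $0$ or $\mu(x)$, modulo $1$. Let $R=D(x,S\cup C)>0$. Choose $\ell$ with $R/6<2^{-\ell}\le R/3$, and $v\in Y_\ell$ within $2^{-\ell}$ of $x$. The variable $\xi_{\ell,v}$ has no effect on $S\cup C$. Given all other variables, it makes $F(x)$ uniform on an interval of length between $R/6$ and $1$. So the disagreement has conditional probability at most $24(\kappa+1)D(x,y)/R$. ∎

## 5 New approach: sparse descriptions of rankings

Write $d_m=kd/m$. We first approximate every admissible reward function to accuracy $\varepsilon$ using about $\varepsilon^{-d_m}$ features, of which a constant number are active on each ranking. We then show how to learn with such features while barely amplifying the error.

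### 5.1 The features

**Lemma 6.** Fix an integer $h\ge1$ and $\rho\in(0,1)$, and let $K=(h+1)^k$. There is a map $\phi:X^k\to\{0,1\}^N$, depending only on $(X,D),k,h,\rho$, with
$$N\le K^2(k\alpha)^k\rho^{-d(h+2k)},$$
such that:

1. Each $\phi(\mathbf x)$ has at most $K$ nonzero entries, and $\phi$ takes at most $(\alpha\rho^{-dh})^k$ values.
2. If $f$ is the expected reward of a distribution that is L-correlated of order $m\le k$, then some $\vartheta\in\mathbb R^N$ satisfies
$$\sup_{\mathbf x}|f(\mathbf x)-\langle\vartheta,\phi(\mathbf x)\rangle|\le\varepsilon:=K2^k(2A)^m\rho^{hm/k}.$$

*Proof.* For $1\le\ell\le h$ let $Y_\ell$ be a maximal $\rho^\ell$-separated set. Put $x^{(h+1)}=x$, and let $x^{(\ell)}$ be the point of $Y_\ell$ nearest to $x^{(\ell+1)}$, with ties broken by a fixed order. Thus $D(x^{(\ell)},x^{(\ell+1)})\le\rho^\ell$.

*Expansion.* In each slot, write evaluation at $x$ as evaluation at $x^{(1)}$ plus the successive differences along $x^{(1)},\dots,x^{(h+1)}$. This gives $f=\sum_{\boldsymbol\ell}f_{\boldsymbol\ell}$, summed over $\boldsymbol\ell\in\{1,\dots,h+1\}^k$. The term $f_{\boldsymbol\ell}(\mathbf x)$ depends only on the points $z_i=x_i^{(\ell_i)}$. In each slot with $\ell_i\ge2$ it takes the difference between $z_i$ and $z_i'=x_i^{(\ell_i-1)}$. A user who agrees on one of these pairs contributes zero. Therefore
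$$|f_{\boldsymbol\ell}(\mathbf x)|\le2^k\Pr[\pi(z_i)\ne\pi(z_i')\text{ for all $i$ with }\ell_i\ge2].\tag{2}$$

*Size of a term.* Fix $\boldsymbol\ell$ and let $r_i=\rho^{\ell_i-1}$. Renumber the slots so that $r_1\le\dots\le r_k$. Define
$$R_i=D(z_i,\{z_1,\dots,z_{i-1}\}),\qquad t_i=\min(1,r_i/R_i).$$
We claim that for every set $I$ of $m$ slots, the probability in (2) is at most $\prod_{i\in I}2At_i$.

Slots with $t_i>1/2$ may be dropped from $I$, since their factors exceed $1$. Each remaining slot has $r_i\le R_i/2$, and in particular $\ell_i\ge2$. Reveal the remaining pairs in order. When pair $i$ is reached, all revealed documents are at distance at least $R_i-r_i\ge R_i/2$ from $z_i$. If all earlier pairs disagree, then fewer than $m$ revealed documents are relevant. By Definition 2, pair $i$ then disagrees with conditional probability at most $2Ar_i/R_i=2At_i$. This proves the claim.

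Choosing the $m$ smallest $t_i$ gives
$$|f_{\boldsymbol\ell}(\mathbf x)|\le2^k(2A)^m(t_1\cdots t_k)^{m/k}.\tag{3}$$

*Features.* Call $(\boldsymbol\ell,z_1,\dots,z_k)$ *retained* if $t_1\cdots t_k>\rho^h$. Give each retained tuple a coordinate of $\phi$, equal to $1$ when $x_i^{(\ell_i)}=z_i$ for all $i$. Part 2 follows from (3). If $\ell_1=h+1$, then $t_1=\rho^h$ and the tuple is not retained. So $\phi(\mathbf x)$ depends only on $(x_1^{(h)},\dots,x_k^{(h)})$, which gives part 1.

*Counting.* For a retained tuple, define integers $a_i\ge0$ by $\rho^{a_i+1}<t_i\le\rho^{a_i}$. Then $\sum a_i<h$, so there are at most $K^2$ choices of $(\boldsymbol\ell,\mathbf a)$. Fix one. We have $R_i\le r_i/t_i\le r_i\rho^{-a_i-1}$. Given the earlier points, $z_i$ therefore lies in one of at most $k$ balls of this radius. It also belongs to the $\rho r_i$-separated set $Y_{\ell_i}$. By (1), it has at most $k\alpha\rho^{-d(a_i+2)}$ possible values. Multiplying over $i$ gives the bound on $N$. ∎

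Notice how the denominator in Definition 2 is paid for. A document close to another may give a large term, but it has correspondingly few possible positions.

*Remark.* Part 2 also holds, with $m=k$ and $A=1$, for any population of cascade users with $1$-Lipschitz attraction probabilities $p:X\to[0,1]$. There $f(\mathbf x)=1-\mathbb E_p\prod_i(1-p(x_i))$, so $|f_{\boldsymbol\ell}|\le\prod r_i\le\prod t_i$. Our upper bounds for order $k$ therefore apply to these populations too.

### 5.2 Expressing one ranking through others

**Theorem 7.** For every $K$ and $\eta\in(0,\frac12]$ there is $N_0$ such that the following holds for $N\ge N_0$. In any list of at least $N^{1+\eta}$ vectors in $\mathbb R^N$, each with at most $K$ nonzero entries, some vector is a linear combination of the others with coefficients of $\ell_1$-norm at most $N^\eta$.

The proof is in Section 7. To apply the theorem, pad $N$ up to $N_0$ and set $L=N^\eta$ and $s=\lceil N^{1+\eta}\rceil$. Let $\Omega\subseteq\mathcal R$ contain one ranking for each value of $\phi$ on $\mathcal R$. A *representation* of $\mathbf x$ is a vector $a\in\mathbb R^\Omega$ with
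$$\phi(\mathbf x)=\sum_{\mathbf y}a(\mathbf y)\phi(\mathbf y),\qquad\|a\|_1\le L.$$
By Lemma 6, every representation satisfies
$$\Bigl|f(\mathbf x)-\sum_{\mathbf y}a(\mathbf y)f(\mathbf y)\Bigr|\le(L+1)\varepsilon.\tag{4}$$
A set *covers* $\mathbf x$ if it supports a representation of $\mathbf x$. For a distribution $p$ with full support on $\Omega$, let $v_p(\mathbf x)$ be the minimum of $\max_{\mathbf y}|a(\mathbf y)|/p(\mathbf y)$ over all representations of $\mathbf x$. This is a linear program.

**Lemma 8.** Let $b=2s(1+\log_2|\Omega|)$. Some set $B$ of at most $b$ rankings covers all of $\Omega$. If $p\ge\gamma/b$ on $B$, then
$$\max v_p\le Lb/\gamma,\qquad\mathbb E_{\mathbf x\sim p}\,v_p(\mathbf x)\le4Ls\bigl(1+\ln(1+b/\gamma)\bigr).$$

*Proof.* Draw $n+1$ independent rankings from any distribution. By Theorem 7, fewer than $s$ of them fail to be covered by the others. By symmetry, $n$ samples fail to cover a fresh sample with probability at most $s/(n+1)$.

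Apply this with $n=2s$ to the uniform distribution on the rankings not yet covered. Some sample covers at least half of them. Repeating this step produces $B$, and the bound on $\max v_p$ follows.

Now suppose that $n$ samples from $p$ cover $\mathbf x$ with probability at least $1/2$. Average the resulting representations, conditional on success. A ranking $\mathbf y$ is sampled with probability at most $np(\mathbf y)$, so the average satisfies $|a(\mathbf y)|\le2Lnp(\mathbf y)$. Markov's inequality now gives $\Pr_{p}[v_p>2Ln]\le2s/(n+1)$. Sum this over $0\le n\le b/\gamma$ and multiply by $2L$. ∎

### 5.3 The algorithm

Set $\gamma=\min(\frac12,\sqrt{s/T})$ and $\nu=\gamma/(Lb)$.

> **Algorithm 1.** In round $t$:
> 1. Let $q_t(\mathbf x)\propto\exp\bigl(\nu\sum_{\tau<t}\hat f_\tau(\mathbf x)\bigr)$ on $\Omega$, and $p_t=(1-\gamma)q_t+\gamma\,\mathrm{Unif}(B)$.
> 2. Show $\mathbf x_t\sim p_t$ and observe the reward $y_t$.
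> 3. For each $\mathbf x\in\Omega$, take a representation $a$ attaining $v_{p_t}(\mathbf x)$, and set $\hat f_t(\mathbf x)=y_t\,a(\mathbf x_t)/p_t(\mathbf x_t)$.

Given $\Omega$ and $\phi$, each round takes time polynomial in $|\Omega|$ and $N$. For fixed $k,d,h$, both will be polynomial in $T$.

**Lemma 9.** Algorithm 1 has regret $O\bigl(L\sqrt{sT}\log^2(2|\Omega|T)+L\varepsilon T\bigr)$.

*Proof.* We may assume $s\le T/4$. By Lemma 8, $\nu|\hat f_t|\le1$. The standard exponential-weights inequality gives, for each $\mathbf x\in\Omega$,
$$\sum_t\hat f_t(\mathbf x)-\sum_t\mathbb E_{q_t}\hat f_t\le\frac{\ln|\Omega|}\nu+\nu\sum_t\mathbb E_{q_t}\hat f_t^{\,2}.$$
Given the past, $\hat f_t(\mathbf x)$ has bias at most $(L+1)\varepsilon$ by (4). Its second moment is at most $\sum_{\mathbf y}a(\mathbf y)^2/p_t(\mathbf y)\le Lv_{p_t}(\mathbf x)$. Also $q_t\le2p_t$, and rankings with equal features differ in expected reward by at most $2\varepsilon$. Hence
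$$R(T)\le\frac{\ln|\Omega|}\nu+8\nu L^2sT\bigl(1+\ln(1+b/\gamma)\bigr)+\gamma T+(2L+4)\varepsilon T.$$
Substituting $\nu$, $b$ and $\gamma$ gives the lemma. ∎

## 6 Provable guarantees and discussion

**Theorem 10.** Fix $1\le m\le k$ and $\theta>0$. Suppose the space satisfies (1) and every $\mathcal P_t$ is L-correlated of order $m$ with constant $A$. With suitable $h,\rho,\eta$, Algorithm 1 achieves
$$R(T)\le C\,A^m\,T^{\frac{kd+m}{kd+2m}+\theta},$$
where $C$ depends only on $k,d,\alpha,\theta$.

*Proof.* Let $\Delta=T^{-1/(d_m+2)}$, and choose $\rho$ so that $\rho^{hm/k}=\Delta$. Lemma 6 gives
$$\varepsilon=O(A^m\Delta),\qquad N=O\bigl(\Delta^{-d_m(1+2k/h)}\bigr),\qquad|\Omega|=T^{O(1)}.$$
Note that $\sqrt{\Delta^{-d_m}T}=\Delta T=T^{(kd+m)/(kd+2m)}$. The bound of Lemma 9 exceeds this quantity by a factor $O(A^mN^{3\eta/2}T^{k/h}\log^2T)$. Take $h$ to be a large constant and $\eta$ a small one. Then $K$ and $N_0$ do not depend on $T$, and the factor is $O(A^mT^\theta)$. ∎

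### 6.1 A matching lower bound, even for the greedy benchmark

**Theorem 11.** Fix $1\le m\le k$ and $d>0$. For every large $T$ there is a finite tree metric satisfying (1), with $\alpha=2k$, on which every algorithm has regret $\Omega\bigl(T^{(kd+m)/(kd+2m)}\bigr)$ for some stochastic instance with $\mathcal R=X^k$. The instance is L-continuous of order $m$ with $A=1$. Its greedy ranking is unique and optimal. The bound holds even if the algorithm observes the relevance of all $k$ displayed documents.

*Proof.* The root has $k$ children, each carrying a complete binary tree of height $H$. Call their leaf sets *groups*. Use the metric of Section 4.1 with $\lambda=2^{-1/d}$, which satisfies (1) with $\alpha=2k$. Different groups are at distance $1$. Distinct documents are at distance at least $r=\lambda^H$, and each group has $n=r^{-d}$ documents.

Choose a set $P=\{x_1^*,\dots,x_k^*\}$ with one document in each group, and let $\delta=\frac14(r/4)^m$. The population consists of four kinds of users.

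- *Topical users*, of mass $1/4$. Each group is entirely relevant or entirely irrelevant, according to independent fair coins.
- *Parity users*, of mass $\delta$. The vector $\pi$ is uniform subject to having an odd number of ones on $P$.
- *Tie-breakers*, of masses $\tau_1>\dots>\tau_k>0$. For the $i$-th of them, only $x_i^*$ is relevant.
- *Background users*, of the remaining mass, which is at least $1/2$. Each document is relevant independently with probability $r/4$.

Background users give every vector positive probability. So we can take $\sum\tau_i\le1/(10T)$ small enough that tie-breakers have conditional mass at most $r/4$ given any event $E_{S,C}$.

*Continuity.* Let $|C|<m$. The event $E_{S,C}$ has probability at most $2\cdot2^{-|S|}$ for parity users, and at least $(r/4)^{m-1}2^{-|S|}$ for background users. So the conditional mass of parity users is at most $4\delta/(r/4)^{m-1}=r/4$.

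Definition 1 is trivial if $x,y$ lie in different groups or one of them lies in $C$. Otherwise, topical users have equal conditional means at $x$ and $y$, and the conditional means of background users differ by at most $r/4$. The total difference is at most $3r/4\le D(x,y)$, as required.

*The greedy ranking.* For parity users, the bits on any set that does not contain $P$ are independent and uniform. On $P$ they are never all zero. So a ranking whose document set is not $P$ loses at least $\delta2^{-k}$ on parity users, and it gains nothing on the other users.

Given $x_1^*,\dots,x_{i-1}^*$, the document $x_i^*$ maximizes the marginal gain for each of the four kinds of users. It does so uniquely for the tie-breakers. Thus $(x_1^*,\dots,x_k^*)$ is the unique greedy ranking, and it is optimal.

*Information.* Replacing tie-breakers with background users changes the law of the whole interaction by at most $1/10$ in total variation. After this replacement, compare with the null instance in which parity users have uniform vectors. The null instance does not depend on $P$. So for some $P$, the expected number of rounds that display $P$ under the null instance is at most $T/n^k$.

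The feedback distributions differ only in those rounds. There, each of the $2^k$ outcomes has probability at least $2^{-k}/4$, and this probability changes by $\delta2^{-k}$. The KL divergence per such round is therefore at most $4\delta^2$.

Take the least $H$ with $n^k\ge\max(8,200\,\delta^2T)$. The total divergence is at most $1/50$, so the total variation distance is at most $1/10$ by Pinsker's inequality. In the true instance, $P$ is thus displayed in at most $(\frac18+\frac2{10})T\le T/2$ rounds in expectation. The regret is at least $\delta2^{-k-1}T$.

Finally, $n^k=\Theta(\delta^{-d_m})$, and minimality of $H$ gives $n^k=\Theta(\delta^2T)$. Hence $\delta=\Theta(T^{-1/(d_m+2)})$. ∎

### 6.2 Benign instances

In the stochastic case, let $X_r$ be the set of documents that occur in some ranking whose expected reward is within $r$ of the optimum. Say that the instance has *zooming dimension* $d'\le d$ if, for all $0<r\le R$, every $r$-separated subset of $X_r$ in a ball of radius $R$ has at most $\alpha(R/r)^{d'}$ points. This is a condition on documents, not on lists.

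**Theorem 12.** For every $\theta>0$ there is an algorithm with regret $O(T^{(d'+1)/(d'+2)+\theta})$ on stochastic instances that are L-correlated of order $k$ with a known constant $A$. The algorithm does not need to know $d'$.

*Proof.* Write $T^*$ for a factor $O(T^{\theta'})$, where $\theta'$ can be made arbitrarily small by the choice of $h$ and $\eta$.

In phase $j\geq1$, let $\Delta=2^{-j}$ and use Lemma 6 with $\rho^h=\Delta$. Restrict attention to the active rankings (initially all of $\mathcal R$) and to the $N_j$ coordinates that they use. Lemma 8 gives a covering set of size $T^*N_j$. Show each of its members $\lceil\Delta^{-2}\ln T\rceil$ times. Only phases with $\Delta=\Omega(T^{-1/2})$ can start, and with probability $1-O(1/T)$ all completed sample means are accurate to $\Delta$.

Through representations, estimate every active ranking to within $e_j=(L+1)(\Delta+\varepsilon)=T^*\Delta$. Discard the rankings whose estimate is more than $2e_j$ below the largest. This preserves the supremum of $f$, and every survivor is within $4e_j$ of it. Hence all documents active in phase $j$ lie in $X_{r_j}$, for some $r_j=T^*\Delta$.

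To bound $N_j$, count the points $x^{(\ell)}$, $x\in X_{r_j}$, in a ball of radius $R\ge\rho^\ell$. Let $r=\max(r_j,\rho^\ell)\le T^*\rho^\ell$. Since $D(x,x^{(\ell)})\le h\rho^\ell$, the corresponding documents $x$ can be covered by $O((R/\rho^\ell)^{d'})$ balls of radius $r$. By (1), each ball accounts for at most $T^*$ points of $Y_\ell$. The counting step of Lemma 6 now gives $N_j\le T^*\Delta^{-d'}$.

Phase $j$ therefore costs at most $T^*\Delta\min(T,\Delta^{-d'-2})$. Summing over phases proves the theorem. ∎

## 7 Proof of Theorem 7 (dependencies among sparse vectors)

**Notation.** In this section $\Omega$ indexes the given vectors. We may assume $M=|\Omega|=\lceil N^{1+\eta}\rceil\le N^2$. Write the vector indexed by $\omega$ as $\sum_{i=1}^Ka_i(\omega)\mathbf e_{j_i(\omega)}$. Let $\mathcal Q_i$ be the partition of $\Omega$ by the value of $j_i$. Let $V_i$ consist of the products of $a_i$ with functions that are constant on the blocks of $\mathcal Q_i$.

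The letters $I,J,U$ denote nonempty subsets of $[K]$. Put $\Lambda=\ln^2N$ and $c=\eta/2^{K+2}$. We take $N$ large after all constants have been fixed.

**What we need to prove.** Every linear functional, evaluated on the given vectors, defines an element of $V=\sum_iV_i$. By linear programming duality, it suffices to find $\omega^*$ such that
$$|g(\omega^*)|\le N^\eta\max_{\omega\ne\omega^*}|g(\omega)|\qquad\text{for all }g\in V.\tag{5}$$
We may pass to a subset of $\Omega$.

The plan is as follows. We first arrange that the partitions expand relative to their common coarsenings. We then split $V$ into pieces that have small rank on each block of these coarsenings. After a reweighting, no piece can concentrate at one point, and expansion prevents their sum from doing so.

### 7.1 Passing to an expanding subfamily

A *configuration* is a nonempty subset $\Omega'\subseteq\Omega$ with partitions $\mathcal Q_I$ such that $\mathcal Q_{\{i\}}$ is the restriction of $\mathcal Q_i$, and $\mathcal Q_I$ refines $\mathcal Q_U$ whenever $I\subseteq U$. The blocks of $\mathcal Q_I$ are called *$I$-blocks*. Let $\#_I(Z)$ be the number of $I$-blocks that meet $Z$.

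**Claim 13.** There are a configuration on a set $\Omega_1$ and numbers $N^{\eta/2}\le n_I\le M$ such that:

(a) Every $I$-block has at most $n_I$ points.

(b) There are at most $2\Lambda|\Omega_1|/n_I$ $I$-blocks. For $I\subseteq U$, each $U$-block contains at most $\Lambda n_U/n_I$ of them.

(c) If $U=I\cup J$ and $Z$ lies in one $U$-block, then
$$|Z|\le\Lambda\,(|Z|/n_U)^c\,\bigl(n_I\#_I(Z)+n_J\#_J(Z)\bigr).$$

*Proof.* Choose a configuration maximizing $|\Omega'|\prod_In_I^{-c}$, where $n_I$ is the largest size of an $I$-block. Comparing with any configuration on all of $\Omega$ gives $|\Omega'|\ge M^{1-\eta/4}\ge N^{1+\eta/2}$. Each $\mathcal Q_i$ has at most $N$ blocks, so every $n_I\ge N^{\eta/2}$. We keep these numbers fixed and mark points for deletion.

First, mark the $I$-blocks of size at most $n_I/\Lambda$. Restricting to their union gives another configuration, so by maximality they contain at most $\Lambda^{-c}|\Omega'|$ points.

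Next, fix $I,J$ and a power of two $z\le M$. Among the subsets of $\Omega'$ that violate (c) and have size in $[z,2z)$, choose a maximal family $Z_1,Z_2,\dots$ in which no two sets meet a common $I$-block or a common $J$-block. Restrict to their union, and refine every $\mathcal Q_{U'}$ with $U'\subseteq U$ by the sets $Z_l$.

This refinement does not change $\mathcal Q_{\{i\}}$ for $i\in U$, because that partition refines $\mathcal Q_I$ or $\mathcal Q_J$. So the result is a configuration, and its $U$-blocks have size below $2z$. Maximality gives $\sum_l|Z_l|(n_U/2z)^c\le|\Omega'|$. Since each $Z_l$ violates (c), the $I$-blocks and $J$-blocks that meet the family contain at most $2|\Omega'|/\Lambda$ points. Mark them.

There are $O(\log N)$ choices of $(I,J,z)$, so $o(|\Omega'|)$ points are marked in total. Delete them. The first marking ensures (b), and maximality of the families ensures (c). ∎

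From now on $\Omega=\Omega_1$, and $B_J(\omega)$ is the $J$-block of $\omega$. For a function $f$ on $I$-blocks, let $\|f\|_q=(n_I\sum_B|f(B)|^q)^{1/q}$. For $f\ge0$ on $J$-blocks and $U=I\cup J$, define functions on $I$-blocks and $U$-blocks by
$$(\mathsf E_If)(B)=\frac1{n_I}\sum_{\omega\in B}f(B_J(\omega)),\qquad\bar f(W)=\frac{n_J}{n_U}\sum_{B'\subseteq W}f(B').$$

**Claim 14.** For $q\ge2$ and $R\ge1$,
$$\|\mathsf E_If\|_q\le5\Lambda R^{-c/q}\|f\|_q+\Lambda R\,\|\bar f\|_q.$$

*Proof.* Call a $J$-block $B'\subseteq W$ *heavy* if $f(B')>R\bar f(W)$. The other blocks contribute at most $R\bar f(W)$ to each $I$-block in $W$. By Claim 13(b), this accounts for the second term.

Fix $W$. It has at most $n_U/(Rn_J)$ heavy blocks. Take any $x/n_J$ heavy blocks and any $y/n_I$ $I$-blocks in $W$, and let $z$ be the number of points common to the two unions. Then $z\le\min(x,y)$ and $z\le n_U/R$. Claim 13(c) gives $z\le2\Lambda R^{-c}\max(x,y)$. Hence
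$$z\le\sqrt{2\Lambda R^{-c}\,xy}.$$

Decompose nonnegative functions into their level sets. Sorting the values and applying Cauchy–Schwarz gives $\int_0^\infty\|\mathbf 1_{g>t}\|_2\,dt\le\sqrt{1+\ln M}\,\|g\|_2$. So $\mathsf E_I$, restricted to heavy blocks, has $2\to2$ norm at most $(1+\ln M)\sqrt{2\Lambda R^{-c}}\le5\Lambda R^{-c/2}$. Its $\infty\to\infty$ norm is at most $1$. The Riesz–Thorin theorem gives the first term. ∎

### 7.2 A decomposition into pieces of small rank

Let $\beta_j=N^{\epsilon_j}$, where $0<\epsilon_1<\dots<\epsilon_K<1$ will be chosen below. Given a weight $w:\Omega\to[0,\infty)$, let $\Pi_I$ be the orthogonal projection of $\mathbb R^\Omega$ onto $\{wg:g\in\sum_{i\in I}V_i\}$. Define recursively
$$G_I^\circ=\sum_{J\subsetneq I}H_J,\qquad H_I=\bigl(\mathrm{Id}-\beta_{|I|}G_I^\circ\bigr)_+\Pi_I,\qquad G_I=G_I^\circ+H_I,$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. Thus $H_{\{i\}}=\Pi_{\{i\}}$, and for larger $I$ the piece $H_I$ covers the directions on which the earlier pieces are weak.

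These matrices are positive semidefinite and block diagonal over $\mathcal Q_I$. Their ranges lie in that of $\Pi_I$. For $|I|\ge2$, the range of $G_I^\circ$ equals that of $\Pi_I$. Moreover,
$$H_I\preceq\Pi_I,\qquad\beta_{|I|}^{-1}\Pi_I\preceq G_I\preceq2^K\Pi_I.\tag{6}$$
Call $H_I$ *flat* if all its diagonal entries are at most $3\beta_{|I|}/n_I$.

Fix $U$ and $q\ge2$, and let $G$ be either $G_U^\circ$ or $G_U$. For $u\in\mathbb R^\Omega$, define block energies
$$e_I(u)(B)=\frac{\langle u,G_I\mathbf 1_Bu\rangle}{n_I}\quad(I\subsetneq U),\qquad e_U(u)(W)=\frac{\langle u,G\mathbf 1_Wu\rangle}{n_U}.$$
Let $[u]=\max_{I\subseteq U}\|e_I(u)\|_q$. Let $[u]^\circ$ be the same maximum over proper subsets of $U$, or $0$ if there are none.

**Claim 15.** Suppose every $H_J$ occurring in $G$ is flat, and let $\beta$ be the largest $\beta_{|J|}$ among them. Then
$$[u]\le\beta^{C}\bigl([Gu]^\circ+\|e_U(u)\|_q\bigr),$$
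where $C=C(K,\eta,q)$ does not depend on the $\epsilon_j$.

*Proof.* Cauchy–Schwarz for the form $H_J$ on one block, together with flatness, gives
$$(H_Ju)(\omega)^2\le3\beta\,e_J(u)(B_J(\omega)).\tag{7}$$
Fix $I\subsetneq U$. Summing over the pieces that occur in $G$, we have
$$G_Iu=\Pi_I\Bigl(Gu-\sum_{J\not\subseteq I}H_Ju\Bigr).$$
On an $I$-block $B$, (6) gives $\langle u,G_I\mathbf 1_Bu\rangle\le\beta\|\mathbf 1_BG_Iu\|^2$ and $\|\mathbf 1_B\Pi_Iv\|^2\le\beta\langle v,G_I\mathbf 1_Bv\rangle$ for every $v$. Combining these with (7),
$$e_I(u)\le2^K\beta^2\Bigl(e_I(Gu)+3\sum_{J\not\subseteq I}\mathsf E_Ie_J(u)\Bigr).$$
Since the pieces are positive semidefinite, $\overline{e_J(u)}\le e_{I\cup J}(u)$. Also $I\cup J\supsetneq I$. Apply Claim 14, absorbing constants and $\Lambda$ into one factor $\beta$. For every $R\ge1$,
$$\|e_I(u)\|_q\le\beta^3\Bigl([Gu]^\circ+R^{-c/q}[u]+R\max_{I\subsetneq I'\subseteq U}\|e_{I'}(u)\|_q\Bigr).\tag{8}$$

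Put $Y=[Gu]^\circ+\|e_U(u)\|_q$. We show by downward induction on $I$ that, for a constant $C_I$ and all $\gamma\in(0,\frac12]$,
$$\|e_I(u)\|_q\le\gamma[u]+(\beta/\gamma)^{C_I}Y.$$
This is clear for $I=U$. For smaller $I$, use (8) with $R=(2\beta^3/\gamma)^{q/c}$, and use the induction hypothesis with $\gamma/(2\beta^3R)$ in place of $\gamma$. Finally, take $\gamma=\frac12$ and maximize over $I$. ∎

**Claim 16.** Given $\epsilon_K$, one can choose $\epsilon_{K-1},\dots,\epsilon_1$ so that the following holds for every weight and every $U$. If all $H_J$ with $|J|<|U|$ are flat, then $H_U$ has rank at most $\sqrt{\beta_{|U|}}$ on each $U$-block.

*Proof.* For $j=K,\dots,2$, put $q_j=16/\epsilon_j$ and $C_j=C(K,\eta,q_j)$. Choose $\epsilon_{j-1}$ with $(C_j+2)\epsilon_{j-1}\le\epsilon_j/4$.

We use induction on $j=|U|$. For $j=1$ the rank is at most $1$. For $j\ge2$, take $G=G_U^\circ$, $q=q_j$ and $\Gamma=\beta_{j-1}^{C_j}$. Fix a $U$-block $W$. The range $E$ of $H_U$ on $W$ is spanned by the eigenvectors of $G$ on $W$ with eigenvalues in $(0,1/\beta_j)$. For $u\in E$, Claim 15 gives
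$$[u]\le\Gamma[Gu]+\Gamma n_U^{1/q-1}\langle u,Gu\rangle.$$
The space $E$ is invariant under $G$, so we can iterate this inequality. The expressions are quadratic in $u$, and $\Gamma\beta_j^{-2}\le\frac12$. Thus $\Gamma^l[G^lu]\to0$, and the other terms form a geometric series:
$$[u]\le2\Gamma n_U^{1/q-1}\langle u,Gu\rangle.$$

For $J\subsetneq U$ and a $J$-block $B\subseteq W$, it follows that
$$\langle u,H_J\mathbf 1_Bu\rangle\le n_J^{1-1/q}[u]\le2\Gamma M^{1/q}\,\frac{n_J}{n_U}\,\langle u,Gu\rangle.$$
The form on the left has rank at most $\sqrt{\beta_{j-1}}$ by induction. Summed over $J$ and $B$, these forms give $\langle u,Gu\rangle$, which is positive definite on $E$. Take traces with respect to this inner product, and use Claim 13(b):
$$\dim E\le2^{K+1}\Lambda\sqrt{\beta_{j-1}}\,\Gamma M^{1/q}\le\beta_j^{1/4}\beta_j^{1/8}\le\sqrt{\beta_j}.\qquad∎$$

### 7.3 Making all pieces flat

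Small rank implies that few diagonal entries are large. However, deleting the offending points changes the pieces and may create new offenders. A fixed-point argument resolves this circularity.

**Claim 17.** There is a nonzero weight for which every $H_I$ is flat.

*Proof.* For a positive weight, define
$$\sigma_I(\omega)=\min\Bigl(1,\bigl(n_IH_I(\omega,\omega)/\beta_{|I|}-1\bigr)_+\Bigr).$$
For $t>0$, consider the map that sends $b\in[0,K]^\Omega$ to $\max_I(K+1-|I|)\sigma_I$, computed at the weight $e^{-tb}$. It is continuous, because the ranks of the $\Pi_I$ are constant on positive weights. By Brouwer's theorem it has a fixed point $b_t$. Let $w_t=e^{-tb_t}$.

Let $t\to\infty$ along a subsequence on which $b_t$, and the projections onto the finitely many subspaces used below, all converge. Denote the limits by $b$, $H_I^\infty$ and $\sigma_I^\infty$. Then $b=\max_I(K+1-|I|)\sigma_I^\infty$.

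*Sublevel sets decouple.* Let $Z=\{b\le z\}$ be nonempty. We claim that
$$H_I(w_t\mathbf 1_Z)\longrightarrow\mathbf 1_ZH_I^\infty\mathbf 1_Z.\tag{9}$$
The largest weight outside $Z$, divided by the smallest weight inside $Z$, tends to zero. Let $F=\sum_{i\in I}V_i$, and let $F_0$ consist of its members that vanish on $Z$.

Each restriction $g|_Z$, $g\in F$, has an extension in $F$ whose sup-norm is at most a fixed multiple of $\|g|_Z\|_\infty$. Hence $\lim w_t\mathbf 1_ZF\subseteq\lim w_tF$. Clearly also $\lim w_tF_0\subseteq\lim w_tF$. These two subspaces are supported on $Z$ and its complement respectively, and their dimensions add up to $\dim F$. So the limit of $\Pi_I(w_t)$ is the direct sum of the projections onto them. The formulas defining $H_I$ are continuous and respect direct sums, which proves (9).

*Most points have $b=0$.* For $j\in[K]$, let $Z_j=\{b\le K+1-j\}$. On $Z_j$ we have $\sigma_J^\infty<1$ whenever $|J|<j$, so the diagonal of $H_J^\infty$ there is below $2\beta_{|J|}/n_J$. By (9), all these pieces are flat for the weight $w_t\mathbf 1_{Z_j}$ when $t$ is large. For $|I|=j$, Claims 16 and 13(b) then give
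$$\sum_{\omega\in Z_j}H_I^\infty(\omega,\omega)\le2\Lambda\sqrt{\beta_j}\,|\Omega|/n_I.$$
So at most $2\Lambda|\Omega|/\sqrt{\beta_j}=o(|\Omega|)$ points of $Z_j$ have $\sigma_I^\infty>0$.

If $b(\omega)>0$, take a smallest $I$ with $\sigma_I^\infty(\omega)>0$. Then $\omega\in Z_{|I|}$, so $\omega$ is among the points just counted. Therefore $Z=\{b=0\}$ is nonempty. By (9), the weight $w_t\mathbf 1_Z$ makes all pieces flat for large $t$. ∎

### 7.4 Proof of Equation (5)

Let $q=1/\eta$ and $C=C(K,\eta,q)$. Choose $\epsilon_K$ with $(C+3)\epsilon_K<\eta/(2q)$, and choose the other exponents by Claim 16. Take the weight $w$ of Claim 17. Put $U=[K]$, $G=G_U$ and $\beta=\beta_K$.

Let $g\in V$ and $y=wg$. By (6), $y=Gu$ for some $u$, and
$$e_I(Gu)(B)\le2^K\|\mathbf 1_By\|^2/n_I,\qquad e_U(u)(W)\le\beta\|\mathbf 1_Wy\|^2/n_U.$$
Put $Q=(\sum_\omega|y(\omega)|^{2q})^{1/q}$. By Hölder's inequality and Claim 13(a), each of these energies has $q$-norm at most $\beta Q$. Claim 15 yields $[u]\le2\beta^{C+1}Q$.

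Now use $y=\sum_JH_Ju$, inequality (7), and $n_J\ge N^{\eta/2}$. For every $\omega$,
$$y(\omega)^2\le3\cdot4^K\beta\,N^{-\eta/(2q)}[u]\le\beta^{C+3}N^{-\eta/(2q)}Q\le Q/2.$$
On the other hand, $Q\le y(\omega)^2+M^{1/q}\max_{\omega'\ne\omega}y(\omega')^2$. Since $M^{1/(2q)}\le N^\eta$, we obtain
$$|y(\omega)|\le N^\eta\max_{\omega'\ne\omega}|y(\omega')|.$$
Let $\omega^*$ maximize $w$; this choice does not depend on $g$. Dividing by $w(\omega^*)$ gives (5), and Theorem 7 follows. ∎

## 8 Further directions

The main limitation is the dependence on the list length, which enters through $N_0$ in Theorem 7. A version of that theorem for growing sparsity would give explicit constants and allow $k$ to grow with $T$. We also do not know whether the factor $T^{o(1)}$ can be made polylogarithmic. On the modelling side, Definition 2 can be examined on data in which one user judges many documents. It would be useful to know which order describes real populations.
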